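# A short proof of the quadratic approximation of multivariate synergies in logistic regression models with independent features

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** Multivariate synergy is an entropy-based score for interactions among genetic markers. For logistic regression with a fixed number of independent binary features and parameters bounded by $C$, Xu, Qian, Yu, Zhang and Cui showed that the synergy of a nonempty feature set with the outcome is an explicit square in the parameters, up to an error $O(C^4)$.

**Results:** A short, self-contained proof of this theorem is given. Each conditional entropy is approximated by a second moment, and the features are then eliminated one at a time by the formula for the variance of an affine function. The proof gives an explicit error bound that is uniform in the feature frequencies.

**Conclusions:** The theorem needs no orthogonal basis, Möbius inversion or multivariate Taylor series. Its leading term is a square because eliminating one feature turns the square of a multilinear polynomial into a multiple of the square of its derivative.

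**Keywords:** Multivariate synergy, Interaction information, Logistic regression, Multilinear polynomial, Genome-wide association study

## Background

In Genome-Wide Association Studies (GWAS), a group of markers may carry information about a phenotype that its members do not carry separately. One score for this effect is the multivariate synergy, a form of McGill's interaction information [1–3]. Another description of the effect is a product term in a logistic regression model [4]. Xu et al. [5, Theorem 1] linked the two. When the features are independent and the parameters are small, the synergy is proportional to the square of a linear combination of the parameters, up to a fourth-order error. Their proof is placed, with auxiliary lemmas, in a supplementary file.

Several other works relate entropies to second moments. The parallel between interaction information and the analysis of variance goes back to Garner and McGill [6]. Heckel et al. [7] expressed the conditional entropy of a Boolean function of independent inputs through its Fourier coefficients, and bounded it using their squares. Recently, Menesse et al. [8] derived the Taylor series of a class of information measures in Fourier coordinates. They expand around the uniform distribution and report an extension to product distributions. In their expansion, the interaction information of a set depends at second order only on the Fourier component of that set. Apart from [5], this is the closest result known to us.

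The second moments themselves are also well studied. Their alternating sums are the variance components of Hoeffding's decomposition [9, 10]. Grabisch and Labreuche [11] showed that, for multilinear models, these components are given by squared Fourier coefficients. Splitting a multilinear polynomial into its average and its derivative in one coordinate is a standard device in the analysis of Boolean functions [12, Chapters 2 and 8].

The aim of this paper is to prove the theorem of [5] from this last device and one scalar estimate. The theorem and these ingredients are not new. The contribution is the direct argument, which uses none of the cited results, and its explicit remainder.

## Methods

### System model

We use the model of [5]. Let $\mathcal I=\{1,\dots,d\}$. The features $X=(X_1,\dots,X_d)$ are independent, and $X_i$ equals $+1$ with probability $p_i\in(0,1)$ and $-1$ with probability $q_i=1-p_i$. Thus $X_i$ has mean $\mu_i=p_i-q_i$ and variance $4p_iq_i$. The outcome $Y\in\{+1,-1\}$ satisfies

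$$
\Pr(Y=1\mid X)=\frac1{1+e^{-f(X)}},\qquad f(x)=\sum_{G\subseteq\mathcal I}\beta_G\prod_{i\in G}x_i, \tag{1}
$$

where $|\beta_G|<C$ for every $G$. Equivalently, $\mathbb E[Y\mid X]=\tanh(f(X)/2)$. Put

$$
B=\max_{x\in\{\pm1\}^d}|f(x)|\le\sum_G|\beta_G|<2^dC .
$$

Logarithms are natural, $H$ denotes Shannon entropy, and $X_T=\{X_i:i\in T\}$, with $H(X_\emptyset)=0$. The multivariate synergy is

$$
\mathcal S(Z_1;\dots;Z_n)=\sum_{U\subseteq\{1,\dots,n\}}(-1)^{n+|U|+1}H(Z_U). \tag{2}
$$

We write $\mathcal S(X_S;Y)$ for its value on the $|S|+1$ variables $Y$ and $X_i$, $i\in S$.

A polynomial $g$ is multilinear if, like $f$, it is affine in each variable. For such $g$, let $g_T=\mathbb E[g(X)\mid X_T]$. By independence, $g_T$ is obtained from $g(X)$ by replacing $X_j$ with $\mu_j$ for each $j\notin T$. Finally, $\partial_i=\partial/\partial x_i$ and $\partial_S=\prod_{i\in S}\partial_i$.

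### Quadratic approximation of multivariate synergies

The main result is Theorem 1 of [5] with its remainder made explicit.

**Theorem 1** *In the model above, every nonempty $S\subseteq\mathcal I$ satisfies*

$$
\mathcal S(X_S;Y)=\frac18\Big(\prod_{i\in S}4p_iq_i\Big)\Big[\beta_S+\sum_{S\subsetneq G\subseteq\mathcal I}\beta_G\prod_{i\in G\setminus S}(p_i-q_i)\Big]^2+R_S, \tag{3}
$$

*where $|R_S|\le 2^{|S|}B^4/30$. In particular, $R_S=O(C^4)$ with a constant depending only on $d$.*

*Proof* **Step 1: Pair the entropies.** For $T\subseteq S$, the term $H(X_T)$ occurs in (2) with sign $(-1)^{|S\setminus T|}$, and $H(X_T,Y)$ occurs with the opposite sign. Hence

$$
\mathcal S(X_S;Y)=-\sum_{T\subseteq S}(-1)^{|S\setminus T|}H(Y\mid X_T). \tag{4}
$$

**Step 2: Replace each entropy by a second moment.** A $\pm1$-valued variable with mean $m\in[-1,1]$ has entropy

$$
h(m)=\log2-\tfrac{1+m}2\log(1+m)-\tfrac{1-m}2\log(1-m)=\log 2-\frac{m^2}2-\sum_{k\ge2}\frac{m^{2k}}{2k(2k-1)} .
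$$

Since $h(1)=0$, the coefficients in the last sum add up to $\log2-\frac12<\frac15$. That sum therefore lies between $0$ and $m^4/5$.

Let $t=f(X)/2$, and take

$$
m=\mathbb E[\tanh t\mid X_T]=\mathbb E[Y\mid X_T],\qquad u=\mathbb E[t\mid X_T]=f_T/2 .
$$

We have $|\tanh t|\le|t|\le B/2$ and $|t-\tanh t|=\big|\int_0^t\tanh^2s\,ds\big|\le|t|^3/3$. So $|m|,|u|\le B/2$ and $|m-u|\le B^3/24$, which gives

$$
\Big|h(m)-\log2+\frac{u^2}2\Big|\le\frac{m^4}5+\frac{|m-u|\,|m+u|}2\le\frac{B^4}{80}+\frac{B^4}{48}=\frac{B^4}{30}.
$$

As $H(Y\mid X_T)=\mathbb E[h(m)]$, taking expectations yields

$$
\Big|H(Y\mid X_T)-\log2+\tfrac18\,\mathbb E[f_T^2]\Big|\le\frac{B^4}{30}. \tag{5}
$$

Insert (5) into the $2^{|S|}$ terms of (4). The constants $\log2$ cancel because $S\ne\emptyset$. Thus $\mathcal S(X_S;Y)$ is within $2^{|S|}B^4/30$ of $\frac18D_S(f)$, where for multilinear $g$ we set

$$
D_S(g)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E[g_T^2].
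$$

**Step 3: Eliminate the features one at a time.** Let $i\in S$ and $T\subseteq S\setminus\{i\}$. Since $g$ is affine in $x_i$,

$$
g_{T\cup\{i\}}=g_T+(X_i-\mu_i)\,(\partial_ig)_T .
$$

The factor $X_i-\mu_i$ is independent of $X_T$ and has mean $0$ and variance $4p_iq_i$. Squaring and taking expectations gives

$$
\mathbb E[g_{T\cup\{i\}}^2]-\mathbb E[g_T^2]=4p_iq_i\,\mathbb E[(\partial_ig)_T^2].
$$

Pairing $T$ with $T\cup\{i\}$ in $D_S(g)$, we obtain

$$
D_S(g)=4p_iq_i\,D_{S\setminus\{i\}}(\partial_ig). \tag{6}
$$

The derivative $\partial_ig$ is again multilinear, so (6) can be repeated until no index is left. Since $D_\emptyset(g)=g(\mu)^2$,

$$
D_S(f)=\Big(\prod_{i\in S}4p_iq_i\Big)\,[\partial_Sf(\mu)]^2 .
$$

By (1), $\partial_Sf(\mu)=\sum_{G\supseteq S}\beta_G\prod_{i\in G\setminus S}\mu_i$, which is the bracket in (3). □

The bracket is thus the mixed derivative of the log-odds at the mean feature vector. The two special cases given in [5] inherit the explicit bound.

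**Corollary 2** *If $p_i=1/2$ for all $i$, then every nonempty $S\subseteq\mathcal I$ satisfies*

$$
\Big|\mathcal S(X_S;Y)-\tfrac18\beta_S^2\Big|\le 2^{|S|}B^4/30 .
$$

*Proof* Put $4p_iq_i=1$ and $p_i-q_i=0$ in (3). □

**Corollary 3** *If $S\ne\emptyset$ and $\beta_G=0$ whenever $|G|>|S|$, then*

$$
\Big|\mathcal S(X_S;Y)-\tfrac18\beta_S^2\prod_{i\in S}4p_iq_i\Big|\le 2^{|S|}B^4/30 .
$$

*Proof* Every term of the sum over $G$ in (3) is zero. □

## Results

Three examples show that the qualifications in Theorem 1 are necessary. They play no part in its proof.

### The empty set

The statement in [5] does not explicitly exclude $S=\emptyset$, but it must be read that way. In this case (2) gives $-H(Y)$. When all parameters vanish, this equals $-\log2$, whereas the leading term of (3) is $0$. The proof above also supplies the correct formula. The constant in (5) no longer cancels, so (3) holds with an additional term $-\log 2$ and the same remainder bound.

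### The order of the remainder

Let the features be uniform and let $f(x)=\beta\prod_{i\in S}x_i$, with $S\neq\emptyset$. Then $\mathbb E[Y\mid X_T]=0$ for every proper subset $T$ of $S$, and (4) gives

$$
\mathcal S(X_S;Y)=\log2-h(\tanh(\beta/2))=\frac{\beta^2}8-\frac{\beta^4}{64}+O(\beta^6).
$$

Taking $C=2|\beta|\to0$ shows that $O(C^4)$ cannot be improved to $o(C^4)$.

### The dependence on the number of features

Let the features be uniform, let $\beta_G=C/2$ for every $G$, and take $S=\{1\}$. Then $f(x)=\frac C2\prod_i(1+x_i)$ vanishes at all but one point of $\{\pm1\}^d$. Hence

$$
0\le\mathcal S(X_1;Y)=H(Y)-H(Y\mid X_1)\le\log2-H(Y\mid X)\le2^{-d}\log2 .
$$

The leading term of (3) is $C^2/32$, so $|R_S|\to C^2/32$ as $d\to\infty$. Since $C$ may be arbitrarily small, no constant in $O(C^4)$ works for all $d$. For models with at most $k$ nonzero parameters, however, $B\le kC$, and the bound in Theorem 1 depends only on $k$, $|S|$ and $C$.

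## Discussions

The saving can be seen by comparison with the Fourier approach. To deduce Theorem 1 from the expansion of Menesse et al. [8], one must first establish that multivariate series around a product distribution. One must then dispose of its cubic term and convert the Fourier coefficients of the joint law into the parameters $\beta_G$. Pairing the entropies first leaves only the even function $h$ of one variable. No cubic term arises, and no estimate divides by a feature frequency.

A shorter Fourier argument, in the spirit of [7, 11], would keep Steps 1 and 2. It would then construct an orthonormal basis for the biased features, identify conditioning with truncation, apply Parseval's identity, invert over the subset lattice, and change basis to recover the $\beta_G$. The recursion (6) replaces these five operations. It never expands $f^2$ into products $\beta_G\beta_{G'}$, so no square has to be reassembled.

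The supplementary files of [5] and [8] were not available to us, so we make no line-by-line comparison with them and claim no priority for individual steps. In particular, the main text of [5] uses a reduction to joint entropies (its Lemma 6) that is close to Step 1.

The proof uses the binary alphabet only to evaluate means and variances and to bound $B$. It therefore applies unchanged to independent real features with finitely many values and multilinear log-odds, such as genotypes coded $0,1,2$. With $B$ the maximum of $|f|$ on the support of $X$, every nonempty $S$ satisfies

$$
\Big|\mathcal S(X_S;Y)-\frac18\,[\partial_Sf(\mathbb EX)]^2\prod_{i\in S}\operatorname{Var}X_i\Big|\le\frac{2^{|S|}B^4}{30}.
$$

These bounds hold for parameters of any size, but they are useful only when $B$ is small. Dependent features are not covered.

## Conclusions

For independent features, the quadratic approximation of Xu et al. follows from one estimate of the binary entropy and repeated use of the variance of an affine function. Each eliminated feature contributes its variance and one derivative of the log-odds. For every nonempty feature set $S$, the error is at most $2^{|S|}B^4/30$, and its fourth order cannot be improved.

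## Abbreviations

GWAS: Genome-wide association studies
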